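# The Northwest corner rule, Hamiltonian cycles, and induced matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which patterns in a cost matrix keep the Northwest corner rule away from the optimum, however the rows and columns are ordered? And which patterns make it hard to decide whether this happens? For $n$ equal supplies and $n+1$ equal demands, both questions concern Hamiltonian paths in the graph of cells with reduced cost zero. We show that for such instances there are, up to transposition, exactly three minimal obstructions.

Our main result is that for every fixed $s$, the Hamiltonian cycle problem is polynomially solvable in all undirected graphs whose adjacency matrix has no $s\times s$ permutation submatrix. This covers the bipartite graphs with bounded induced matching number, and hence the corresponding transportation instances. It also yields the optimal value of the symmetric bottleneck traveling salesman problem on the minimum of a fixed number of sum matrices, and of the maximum scatter traveling salesman problem under every fixed polyhedral norm.

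**Keywords:** Transportation problem; Hamiltonian cycle; induced matching; subtour patching; sum matrix.

## 1 Introduction

An instance of the transportation problem consists of a cost matrix $C=(c_{i,j})$, a supply for every row, and a demand for every column. The Northwest corner rule repeatedly ships as much as possible from the first unfinished row to the first unfinished column. Its output depends on the numbering, which led Klinz & Woeginger [14] to the following problem.

> **Problem:** Good Permutation
>
> **Instance:** A cost matrix with supplies and demands.
>
> **Question:** Is there an ordering of the rows and columns under which the Northwest corner rule is optimal?

They prove NP-completeness by a reduction from the Hamiltonian path problem in bipartite graphs. They also show that all orderings are good precisely if $C$ is a *sum matrix*, that is, if $c_{i,j}=u_i+v_j$. The same matrices make all traveling salesman tours equally long [10], and Klinz & Woeginger ask how the two problems are related.

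We study the instances on which the relation is closest. An instance is *nearly square* if, possibly after transposition, it has $n$ rows of supply $n+1$ and $n+1$ columns of demand $n$. Fix an optimal dual solution $(u,v)$. The *tight graph* joins row $i$ to column $j$ whenever $c_{i,j}=u_i+v_j$. We write $\Gamma(S)$ for the set of all neighbors of vertices in $S$.

**Observation 1.1** *In the tight graph of a nearly square instance, every non-empty subset $S$ of the smaller side satisfies $|\Gamma(S)|>|S|$. The instance has a good permutation if and only if this graph has a Hamiltonian path.*

*Proof.* A feasible solution is optimal if and only if it only uses tight cells. Hence $n|\Gamma(S)|\ge (n+1)|S|$. The Northwest corner rule sets $x_{i,i}=n+1-i$ and $x_{i,i+1}=i$, and under renumbering these cells run through all Hamiltonian paths of $K_{n,n+1}$. □

In particular, Good Permutation remains NP-complete on nearly square instances. What do the NO-instances look like?

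**Example 1.2** *For $h=1,2,3$, let $F_h$ consist of a path $p_0r_0p_1r_1\cdots r_hp_{h+1}$, a vertex $x$ adjacent to $p_1,\dots,p_h$, and a leaf $y$ attached to $x$. These graphs are formed by the zeros in Figure 1. All three nearly square instances have optimal value $0$, since $F_h$ satisfies the inequalities in Observation 1.1. But $F_h$ has three leaves, and so there is no good permutation.*

$$
\begin{pmatrix}0&0&1&1\\1&0&0&1\\1&0&1&0\end{pmatrix}\qquad
\begin{pmatrix}0&0&1&1&1\\1&0&0&1&1\\1&1&0&0&1\\1&0&0&1&0\end{pmatrix}\qquad
\begin{pmatrix}0&0&1&1&1&1\\1&0&0&1&1&1\\1&1&0&0&1&1\\1&1&1&0&0&1\\1&0&0&0&1&0\end{pmatrix}
$$

Figure 1: The three obstructions.

The graph $F_1$ is the subdivided claw $T_7$ of [14]. We will show in Section 2 that there are no further obstructions: once these three are excluded, a Hall condition decides Hamiltonicity. This is a bipartite counterpart of the theorem of Duffus, Gould & Jacobson [4] on graphs without claws and nets. It includes the bipartite permutation graphs, for which Hamiltonicity was settled in [20].

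What if the obstructions do occur? Each of them contains an *induced matching* of size three, that is, three disjoint edges with no further edges between them. We write $\nu(B)$ for the largest size of an induced matching in a bipartite graph $B$. This is the largest order of a permutation submatrix in the 0-1 matrix of $B$. The matrix formulation makes sense for all graphs.

> **Problem:** $s$-Hamiltonian Cycle
>
> **Instance:** An undirected graph whose adjacency matrix has no permutation submatrix of order $s+1$. (The rows and the columns of a submatrix are selected independently.)
>
> **Question:** Does the graph have a Hamiltonian cycle?

We prove in Section 4 that this problem is polynomially solvable for every fixed $s$. The main tool is a patching theorem, derived in Section 3: if a 0-1 matrix has no large permutation submatrix and satisfies Hall's condition with a sufficiently large constant surplus, then it carries a tour under *every* permutation of its rows and columns.

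For $s=1$ the rows of the matrix are nested, and such a patching theorem goes back to Gilmore & Gomory [9]. Our version resembles the theorem of Chvátal & Erdős [3] and its directed analogue by Jackson [11], but it does not bound the independence number.

On the algorithmic side, the closest results known to us concern graphs of bounded independence number [6, 13] and graphs of bounded neighborhood diversity [16]. The first class is incomparable with ours, and the second is contained in it. Two natural relaxations of our condition lead to NP-completeness. Excluding induced matchings does not suffice in non-bipartite graphs, as the split graphs show [17]. Excluding them only across the cuts of one vertex ordering does not suffice either [12].

As an application we treat the maximum scatter traveling salesman problem of Arkin et al. [1], which maximizes the shortest edge of a tour. Kozma & Mömke [15] give an approximation scheme in fixed dimension. For every fixed polyhedral norm we obtain the exact optimal value. For the sum objective, the corresponding result is due to Barvinok et al. [2].

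## 2 The three obstructions

In this section $G$ is a bipartite graph with sides $X$ and $Y$. A *tripod* consists of a non-empty connected vertex set $H$ and an induced matching $x_1y_1,x_2y_2,x_3y_3$ outside $H$, such that every $x_i$ has a neighbor in $H$ and no $y_i$ has one. The vertices $x_i$ may lie on either side.

**Lemma 2.1** *If $G$ has a tripod, then it contains $F_1$, $F_2$ or $F_3$ as an induced subgraph.*

*Proof.* Take a tripod with $|H|$ minimum. If $|H|=1$ we have $F_1$, so assume $|H|\ge2$.

Consider $z\in H$ for which $H-z$ is connected. By minimality, $z$ is the only neighbor in $H$ of some $x_i$. Furthermore $z$ is adjacent to another $x_j$, since otherwise $H-z$ with the edge $zx_i$ in place of $x_iy_i$ would be a smaller tripod.

There are at least two such vertices $z$, say the only neighbors of $x_1$ and of $x_3$. Both are then adjacent to $x_2$, and consequently there is no third one. Hence $H$ induces a path between them. Together with $y_1x_1$ and $x_3y_3$ it forms an induced path $p_0r_0p_1\cdots r_hp_{h+1}$. The vertex $x_2$ is adjacent to $p_1$, but not to $p_0$ or $p_{h+1}$, and $y_2$ has no neighbor on the path.

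Let $g$ be maximal such that $x_2$ is adjacent to $p_1,\dots,p_g$. If $g\le3$, then $x_2$, $y_2$ and the subpath from $p_0$ to $p_{g+1}$ induce $F_g$. If $g\ge4$, then $x_2$ and the edges $p_1r_0$, $p_2r_2$, $p_gr_g$ induce $F_1$. □

A *spider* in $G$ consists of three paths of positive even length that start in a common vertex $c\in Y$ and are otherwise disjoint. These paths are its *legs*, and their last vertices are its *tips*. The second, fourth, sixth, … edge of every leg is called *fixed*. The induction in the next proof is modeled on that of Gallai & Milgram [8].

**Lemma 2.2** *If $G$ has no tripod, then the vertex set of every spider is spanned by a path that contains all fixed edges and connects two of the tips.*

*Proof.* We use induction on the number of vertices. Let $x_it_i$ be the last edge of the $i$th leg, with tip $t_i$. These three edges and the rest of the spider do not form a tripod. Hence some tip, say $t_1$, has a neighbor $x\ne x_1$ in the spider.

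First assume that $x$ lies on the first leg. We replace the subpath from $x$ to $t_1$ by the edge $xt_1$. This gives a smaller spider with the same tips, in which $xt_1$ is fixed. We apply induction, and expand this edge again.

Next assume that $x$ lies on another leg, say the second. Let $Q$ be the subpath from $x$ to $t_2$, and let $p$ be the predecessor of $x$. If $p=c$, we walk from $t_3$ through $c$ to $t_1$ and append $Q$. Otherwise we delete $Q$, and induction yields a path between two of $t_1,p,t_3$. If $p$ is an end of this path, we append $Q$ at $p$. If not, we append $Q$ at $t_1$. □

**Theorem 2.3** *Let $G$ be a bipartite graph without induced $F_1$, $F_2$, $F_3$.*

*(a) If $|Y|=|X|+1$, then $G$ has a Hamiltonian path if and only if $|\Gamma(S)|>|S|$ for all non-empty $S\subseteq X$.*

*(b) If $|Y|=|X|\ge2$, then $G$ has a Hamiltonian cycle if and only if $|\Gamma(S)|>|S|$ for all non-empty $S\subsetneq X$.*

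*Proof.* Necessity is clear. For sufficiency, fix a matching $M$ that covers $X$. By Lemma 2.1 there is no tripod.

(a) We grow a path with both ends in $Y$, whose vertex set $W$ consists of the unmatched vertex and the ends of some edges of $M$. As long as $S=X-W$ is non-empty, we have $|Y-W|=|S|$. Hence some edge $xy\in M$ outside $W$ has $x$ adjacent to a vertex $c\in W$. If $c$ is an end of the path, we append $xy$. Otherwise we have a spider with center $c$, and we apply Lemma 2.2.

(b) Draw an arc from $xy\in M$ to $x'y'\in M$ whenever $y$ is adjacent to $x'\neq x$. By assumption this digraph is strongly connected. Hence some cycle $Z$ of $G$ spans a union of edges of $M$, and we choose $Z$ as long as possible.

If $Z$ is not Hamiltonian, strong connectivity yields a path from some $c\in Y\cap Z$ to some $x\in X\cap Z$ whose interior is a non-empty union of edges of $M$ outside $Z$. If $c$ and $x$ are consecutive on $Z$, we insert this path. Otherwise, deleting $x$ from the union of $Z$ and the path leaves a spider whose tips are all adjacent to $x$. The path from Lemma 2.2 then closes through $x$. Both cases contradict the choice of $Z$. □

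Together with Observation 1.1 and Example 1.2, this gives a characterization that allows arbitrary ties among the costs.

**Corollary 2.4** *All nearly square instances on submatrices of a real matrix $C$ have a good permutation, if and only if no submatrix of $C$ or $C^T$ is the sum of a sum matrix and a non-negative matrix whose zeros form $F_1$, $F_2$ or $F_3$.* □

## 3 The patching result

We start with some definitions. A *pairing* of a graph is a partition $N$ of its vertices into pairs, which need not be edges. The partner of $v$ is denoted $\bar v$. A graph of even order is *patchable* if for every pairing $N$ it has a perfect matching $M$ such that $M\cup N$ is a single cycle. An edge that is also a pair counts as a cycle of length two. (Fink [5] proved that hypercubes have this property.)

Let $B$ be bipartite with sides $X$ and $Y$ of equal size $p$. A *cut* is a pair $(S,T)$ of non-empty sets $S\subseteq X$ and $T\subseteq Y$ with no edge between them. Its *slack* is $p-|S|-|T|$. An edge *avoids* the cut if it has no end in $S\cup T$. In every perfect matching, the number of avoiding edges equals the slack. Every cut extends to a *maximal* cut, which satisfies $T=Y-\Gamma(S)$ and $S=X-\Gamma(T)$.

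We call $B$ *$k$-robust* if $p\ge k$ and all cuts have slack at least $k$. Then all degrees are at least $k$. Deleting $j\le k$ vertices from each side leaves a $(k-j)$-robust graph, which by Hall's theorem has a perfect matching. Throughout, $s\ge1$ is a fixed integer.

**Observation 3.1** *Let $\nu(B)\le s$ and $U\subseteq Y$. The following statements hold, also with the sides exchanged.*

*(a) Every $S\subseteq X$ has a subset $S_0$ with $|S_0|\le s$ and $\Gamma(S_0)\cap U=\Gamma(S)\cap U$.*

*(b) There are at most $(|U|+1)^s$ different sets $\Gamma(S)\cap U$.*

*(c) Deleting the edges of a matching from $B$ leaves a graph with $\nu\le3s$.*

*Proof.* (a) Every vertex of a minimal $S_0$ has a private neighbor, and this gives an induced matching.

(b) The Sauer–Shelah lemma [19] states that a larger family would cut out all subsets of some $(s+1)$-element set. The singletons among them would give an induced matching of size $s+1$.

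(c) Every edge of an induced matching in the new graph is joined in $B$ to at most two others. Hence a third of these edges form an induced matching in $B$. □

A *$t$-net* is a matching of $24st$ edges such that every cut is avoided by at least $t$ of them. Nets have two useful properties. First, every vertex has at least $t$ neighbors in the net; to see this, consider the cut between the vertex and its non-neighbors. Secondly, every induced subgraph with a perfect matching that contains the net is $t$-robust.

**Lemma 3.2** *Let $t$ be sufficiently large in terms of $s$, and let $k$ be sufficiently large in terms of $s$ and $t$. Let $B$ be $k$-robust with $\nu(B)\le s$, and let $N$ be a pairing. Then $B$ has a $t$-net whose vertex set contains no pair of $N$.*

*Proof.* Let $r=24st$. Obtain $B'$ from $B$ by deleting all edges that are pairs of $N$, so that $\nu(B')\le3s$. Let $Z$ be any set of at most $24sr$ vertices. For large $k$, every vertex has more than $s$ neighbors in $B'$ outside $Z$.

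We claim that $B'-Z$ is connected. Otherwise it splits into two parts $V_1,V_2$, each with more than $s$ vertices on either side. The edges of $B$ between $X\cap V_1$ and $Y\cap V_2$ are pairs of $N$, and hence form an induced matching. Removing at most $s$ vertices turns these two sets into a cut. The same holds for $X\cap V_2$ and $Y\cap V_1$. The two slacks add up to at most $|Z|+2s$, which is impossible for large $k$.

By Observation 3.1(a) we find at most $3s$ vertices on each side of $B'-Z$ such that every vertex of $B'$ has a neighbor among them. They induce at most $3s$ components. As they dominate the connected graph $B'-Z$, we can always join two components by adding at most two vertices. Thus $B'-Z$ contains a tree on at most $12s$ vertices in which every vertex of $B$ has a neighbor.

Such a tree has an avoiding edge for every cut $(S,T)$. Indeed, walk in the tree from a vertex of $\Gamma(S)$ to a vertex of $\Gamma(T)$. The first vertex of $X-S$ on this walk is entered from $\Gamma(S)$, and hence by an avoiding edge.

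We construct $r$ such trees, where $Z$ always consists of the vertices of the earlier trees and their partners. From every tree we pick an edge uniformly and independently. For a fixed cut we expect at least $2t$ avoiding edges, and by Chernoff's bound we get fewer than $t$ with probability at most $e^{-t/4}$. By Observation 3.1(b), the maximal cuts meet the trees in at most $(12sr+1)^{2s}$ ways. This is polynomial in $t$, so that for large $t$ some choice works for all cuts. □

The next lemma uses the theorem of Gallai & Milgram [8]: if a digraph has no independent set of size $s+1$, then its vertices can be partitioned into at most $s$ directed paths.

**Lemma 3.3** *Let $\nu(B)\le s$, let $N$ be a pairing, and let $U\subseteq W$ be vertex sets. Suppose that $B-W$ has a perfect matching, and that every vertex has more than $s$ neighbors in $U$. Then for some $j\le s$ there is a matching $L$ that covers exactly the vertices outside $W$ and $j$ vertices on each side of $U$, such that $L\cup N$ has no cycle.*

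*Proof.* Start with a perfect matching $L$ of $B-W$. On every cycle $Z$ of $L\cup N$ pick an edge $x_Zy_Z\in L$. Draw an arc from $Z$ to another cycle $Z'$ if $x_Z$ is adjacent to $y_{Z'}$. Independent sets in this digraph give induced matchings, so it splits into $j\le s$ directed paths.

We remove all picked edges from $L$, and we insert $x_Zy_{Z'}$ for every arc of these paths. Now $L\cup N$ has no cycle, and $j$ vertices on each side of $B-W$ are uncovered. We match them into $U$ one by one. Each time at most $s-1$ neighbors in $U$ are occupied, and at most one further neighbor would close a cycle. □

We first handle dense graphs. As in the absorbing method of Rödl, Ruciński & Szemerédi [18], we set aside a small structure that takes care of whatever is left at the end.

**Lemma 3.4** *Let $0<\varepsilon\le1/2$, and let $p$ be sufficiently large in terms of $s$ and $\varepsilon$. Then every $\varepsilon p$-robust graph $B$ with sides of size $p$ and with $\nu(B)\le s$ is patchable.*

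*Proof.* Consider a pairing $N$. Fix $t>s$ as in Lemma 3.2, let $U$ be the vertex set of a $t$-net that contains no pair, and let $q=|U|$.

Our first goal is a suitable complete bipartite subgraph. The two sides contain equally many vertices that are paired within their own side. Hence there are sets $X^*\subseteq X$ and $Y^*\subseteq Y$, both of size at least $p/2$, such that the partners of $X^*$ lie on one side and the partners of $Y^*$ on the other. A vertex cover of size less than $\varepsilon p$ for the edges between $X^*$ and $Y^*$ would leave a cut of slack less than $\varepsilon p$. By Kőnig's theorem, these edges contain a matching of size at least $\varepsilon p$.

We discard the matching edges that meet $U$ or its partners. Then we keep a third of the others, so that no pair meets two of them, and call them $x_1y_1,x_2y_2,\dots$. Since $\nu(B)\le s$, Ramsey's theorem yields $2q$ of them such that $x_iy_j$ is an edge for all $i<j$, or for all $i>j$. Taking one end of each, we obtain a subgraph $Q=K_{q,q}$ disjoint from $U$. The set $U\cup V(Q)$ contains no pair, and $Q$ has exactly $q$ partners on either side.

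Our second goal is to *tie* every $u\in U$ to its own vertex $w$ of $Q$, by a path

$$u,\ \bar u,\ v_1,\ \bar v_1,\ \dots,\ v_i,\ \bar v_i=w \tag{1}$$

that alternates between pairs and edges. The ties will be disjoint, will meet $U\cup V(Q)$ only in their ends, and will have $i\le\ell:=\lceil4/\varepsilon\rceil$.

Let $z=(2\ell+7)q$. Let $R_1=\Gamma(\bar u)$, and let $R_{i+1}$ consist of the vertices with at least $z$ neighbors among the partners of $R_i$. Suppose that $|R_i|\ge\varepsilon p$, and that $R_{i+1}$ contains neither $X$ nor $Y$. Let $A$ be the set of partners of $R_i$ that lie in $X$, and let $T=Y-R_{i+1}$. By Observation 3.1(a) we have $|\Gamma(T)\cap A|\le sz$. If $|A|>sz$, then $(A-\Gamma(T),T)$ is a cut, and hence

$$|R_{i+1}\cap Y|\ \ge\ |A|-sz+\varepsilon p. \tag{2}$$

If $|A|\le sz$, then (2) trivially holds without its last term. The same applies with the sides exchanged, and on at least one side we have $|A|>sz$. Thus $|R_{i+1}|\ge|R_i|+\varepsilon p/2$. Since $|R_1|\ge\varepsilon p$ and there are only $2p$ vertices, some $R_i$ with $i\le\ell$ contains an entire side.

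We pick a vertex $w$ of $Q$ that is not yet tied and whose partner $v_i$ lies on this side. For $j=i-1,\dots,1$ we then pick $v_j\in R_j$ such that $\bar v_j$ is adjacent to $v_{j+1}$. There are at least $z$ candidates, whereas $U$, $Q$, their partners and all ties together contain fewer than $z$ vertices. Hence we can always use a fresh pair. This completes the construction of the ties (1).

We put the edges of the ties into our matching, delete the vertices they cover, and regard every tie as a single pair. The number of deleted vertices and the size of $W=U\cup V(Q)$ do not depend on $p$. So Lemma 3.3 applies, and we add its matching. As $B[U]$ is $t$-robust, we can add a perfect matching on the uncovered part of $U$. Finally we add a perfect matching of $Q$.

Every resulting cycle meets $W$, and because of the ties it contains a matching edge of $Q$. As long as two such edges $xy$ and $x'y'$ lie on different cycles, we replace them by $xy'$ and $x'y$. This merges all cycles into one. □

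**Theorem 3.5** *For every $s$ there is a $k$ such that every $k$-robust bipartite graph $B$ with $\nu(B)\le s$ is patchable.*

*Proof.* Let $\varepsilon=1/(48s)$. Choose $t\ge2s$ large in terms of $s$, and then choose $k$ large. Given a pairing $N$, let $U$ be the vertex set of a $t$-net, and apply Lemma 3.3 with $W=U$. The paths of $L\cup N$ define a pairing on the uncovered part $U'$ of $U$. The graph $B[U']$ is $(t-s)$-robust, and its sides have a size $p$ between $24st-s$ and $24st$. Since $t-s\ge\varepsilon p$, Lemma 3.4 completes $L$ to the desired matching. □

We also need a non-bipartite version. The *double cover* $\hat G$ of a graph $G$ has two vertices $v'$ and $v''$ for every vertex $v$. Every edge $uv$ gives the two edges $u'v''$ and $v'u''$, which we call the *arcs* $(u,v)$ and $(v,u)$. Note that $\nu(\hat G)$ is the largest order of a permutation submatrix in the adjacency matrix of $G$.

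**Corollary 3.6** *For every $s$ there is a $k$ such that every graph $G$ of even order is patchable, provided that $\hat G$ is $k$-robust and $\nu(\hat G)\le s$.*

*Proof.* Let $t$ be large enough for Lemma 3.2, and at least the constant in Theorem 3.5. Take a $t$-net of $\hat G$ that contains no pair $\{v',v''\}$. It is an orientation of a matching in $G$, with vertex set $U$.

We claim that $G-U$ has a perfect matching. Otherwise Tutte's theorem gives a set $Z$ such that $G^*=G-U-Z$ has at least $|Z|+2$ components. At most $s$ of them contain an edge. If $G^*$ has isolated vertices, let $S$ be the set of these and let $T=V(G^*)$. If it has none, then $|Z|\le s$; we let $S$ be one component and $T$ the rest of $G^*$. In both cases $(S',T'')$ is a cut of $\hat G$ with slack at most $|U|+s$. For large $k$ this is impossible.

We orient a perfect matching of $G-U$ arbitrarily, and add its arcs to the net. The ends of all these arcs induce a $t$-robust subgraph of $\hat G$. It is patchable by Theorem 3.5, and it is isomorphic to a spanning subgraph of $G$. □

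## 4 The tractability result

In this section $G=(V,E)$ has at least three vertices and satisfies $\nu(\hat G)\le s$. We fix an integer $k\ge1$ that works for Theorem 3.5 and for Corollary 3.6, and we set $c=4k$.

For a function $d:V\to\{0,1,2\}$, the graph $G[d]$ has $d(v)$ copies of every vertex $v$, and two copies are adjacent if their originals are. We use the same notation for $\hat G$. Copying vertices does not increase $\nu$. A non-zero function $d$ is a *block* if $G[d]$ is patchable. For instance, the degree function of a single edge is a block. Two blocks *touch* if they are both positive on some vertex.

**Lemma 4.1** *Suppose that the blocks $d_1,\dots,d_r$ add up to the constant $2$ and are connected under touching. Then $G$ has a Hamiltonian cycle.*

*Proof.* Altogether the graphs $G[d_i]$ contain two copies of every vertex. Let $N$ pair these copies. Choose perfect matchings $M_i$ of $G[d_i]$ that form as few cycles with $N$ as possible.

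If there are several cycles, then by connectivity some $M_i$ meets two of them. Deleting $M_i$ leaves paths that pair up the vertices of $G[d_i]$. Since $G[d_i]$ is patchable, these paths can be joined into one cycle, a contradiction. So there is a single cycle, and contracting $N$ turns it into a Hamiltonian cycle of $G$. □

We will now show that every Hamiltonian cycle can be cut into recognizable blocks in such a way that all intermediate parts have short descriptions.

Fix a Hamiltonian cycle $F$, and let $\hat F$ be the set of its $2|V|$ arcs. For $P\subseteq\hat F$ we write $P^-$ for the set of reversed arcs. By $V(P)$ and $d_P$ we denote the ends and the degree function of $P$ in $\hat G$. The *projection* of $P$ is the set of underlying edges of $F$. We call $P$ a *piece* if it is either *symmetric* ($P=P^-$) or *oriented* ($P\cap P^-=\emptyset$). A piece is *rich* if $\hat G[d_P]$ is $k$-robust. Finally, $P\prec P'$ means that no tail of an arc in $P$ is adjacent in $G$ to a head of an arc in $P'$. Similar one-way separations are used for tournaments in [7].

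**Lemma 4.2** *Let $P$ be a piece with $|P|\ge k$ that is not rich. Then $P$ can be partitioned into sets $\Sigma,P_1,P_2,P_3,P_4$ such that $|\Sigma|\le c$, at least two of the $P_i$ are non-empty, and $P_i\prec P_j$ for $i<j$. If $P$ is symmetric, then $\Sigma,P_2,P_3$ are symmetric and $P_4=P_1^-$.*

*Proof.* We view $P$ as a perfect matching of $\hat G[d_P]$. A cut of slack less than $k$ yields disjoint non-empty sets $A,D\subseteq P$ with $A\prec D$ and $|P-A-D|<k$. If $P$ is oriented, we take $P_1=A$, $P_4=D$ and $P_2=P_3=\emptyset$.

Now let $P$ be symmetric, and note that $D^-\prec A^-$. If $|A|\ge k$ and $|D|\ge k$, we take

$$P_1=A\cap D^-,\qquad P_2=A\cap A^-,\qquad P_3=D\cap D^-,\qquad P_4=D\cap A^-.$$

Each relation $P_i\prec P_j$ follows from $A\prec D$ or from $D^-\prec A^-$. Fewer than $2k$ arcs remain for $\Sigma$. Since fewer than $k$ arcs lie outside $A^-\cup D^-$, both $P_1\cup P_2$ and $P_3\cup P_4$ are non-empty.

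In the remaining case we may assume $|D|<k$, after replacing $(A,D)$ by $(D^-,A^-)$ if necessary. Pick $(u,v)\in D$. The arcs of $P$ whose tail is adjacent to $v$ lie outside $A$, so there are fewer than $2k$ of them. By symmetry the same bound holds for heads. We take $P_1=\{(v,u)\}$, $P_3=\emptyset$ and $P_4=\{(u,v)\}$, and we let $P_2$ consist of the arcs of $P$ with no end adjacent to $v$. Fewer than $4k$ arcs remain for $\Sigma$. □

When we split repeatedly, the sets $\Sigma$ could pile up. We control this by a potential. Call a vertex of $\hat G$ *low* for $P$ if it has at most $c$ neighbors in $V(P)$. The *core* of $P$ consists of all vertices of $\hat G$ that are neither low nor adjacent to a low vertex. Subsets of $P$ have their core inside the core of $P$. The *debt* of $P$ is the set of core vertices $w$ with $d_P(w)<2$. We call $P$ *tame* if its debt has at most $4c$ elements. Clearly $\hat F$ is tame.

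**Lemma 4.3** *Let $P$ be a tame piece that is not rich. Then its projection can be partitioned into at most $c+4$ sets, each of which is a single edge or the projection of a tame piece properly contained in $P$.*

*Proof.* If $|P|<k$ we use single edges. Otherwise we apply Lemma 4.2. Let $K_i$ be the core of $P_i\cup\Sigma$. For $i<j$, the heads of $P_j$ are low for $P_i\cup\Sigma$, and the tails of $P_i$ are low for $P_j\cup\Sigma$. This has two consequences.

First, $K_i$ contains no end of an arc in $P_j$ for $j\ne i$. Indeed, one end of such an arc is low, and the other end is adjacent to it.

Secondly, $K_i$ and $K_j$ are disjoint for $i<j$. A vertex $v'\in K_j$ has more than $c$ neighbors among the heads of $P_j\cup\Sigma$. So it is adjacent to a head of $P_j$, which shows $v'\notin K_i$. In the same way, a vertex $v''\in K_i$ is adjacent to a tail of $P_i$, which shows $v''\notin K_j$.

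Let $\Delta_i$ be the part of the debt of $P$ that lies in $K_i$. By the first consequence, the debt of $P_i\cup\Sigma$ is contained in $\Delta_i$, and the debt of $P_i$ is contained in $\Delta_i\cup V(\Sigma)$. Hence $P_i\cup\Sigma$ is always tame, and $P_i$ is tame whenever $|\Delta_i|\le2c$.

By the second consequence, at most one index satisfies $|\Delta_i|>2c$. If there is one, we add $\Sigma$ to this $P_i$. If there is none, we cut the projection of $\Sigma$ into single edges. All four resulting sets are tame proper subsets of $P$, and we discard the empty ones.

If $P$ is oriented, these sets are oriented pieces and we are done. If $P$ is symmetric, the automorphism $v'\leftrightarrow v''$ shows $|\Delta_1|=|\Delta_4|$. So $\Sigma$ can only have been added to $P_2$ or $P_3$, which stay symmetric. The pieces $P_1$ and $P_4$ are oriented and have the same projection, and we discard $P_4$. □

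**Lemma 4.4** *Let $h=(6s+4)c$. From $G$ alone one can compute in polynomial time a family $\hat{\mathcal D}$ of functions $V(\hat G)\to\{0,1,2\}$, each taking the value $1$ at most $h$ times, that contains $d_P$ for every tame piece $P$ of every Hamiltonian cycle.*

*Proof.* For a set $L_0$ of at most $2s$ vertices of $\hat G$, let $K(L_0)$ be the set of non-isolated vertices of $\hat G-\Gamma(L_0)$. Consider the function that is $2$ on $K(L_0)$ and $0$ elsewhere. The family $\hat{\mathcal D}$ consists of all functions that differ from such a function in at most $h$ places.

Now let $P$ be tame, and let $L$ be the set of its low vertices. We apply Observation 3.1(a) to both sides. It gives a set $L_0$ with $|L_0|\le2s$ and $\Gamma(L_0)=\Gamma(L)$. Applied within $V(P)$, it also gives $|\Gamma(L)\cap V(P)|\le2sc$.

The set $K(L_0)$ lies in the core of $P$, so $d_P$ equals $2$ on all but $4c$ of its vertices. Every vertex of $V(P)-K(L_0)$ lies in $\Gamma(L)\cap V(P)$, or is joined to this set by an arc of $P$. There are at most $6sc$ such vertices. Hence $d_P\in\hat{\mathcal D}$. □

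**Theorem 4.5** *For every fixed $s$, problem $s$-Hamiltonian Cycle is solvable in polynomial time.*

*Proof.* Let $\mathcal D$ consist of the functions $d:V\to\{0,1,2\}$ of the following three types:

- the degree function of a single edge;
- $d(v)=\hat d(v')+\hat d(v'')$ for some $\hat d\in\hat{\mathcal D}$;
- $d(v)=\hat d(v')=\hat d(v'')$ for some $\hat d\in\hat{\mathcal D}$, where $\sum_v d(v)$ is even.

We call $d$ *certified* if it is of the first type, or if it arises from some $\hat d$ for which $\hat G[\hat d]$ is $k$-robust. This can be tested in polynomial time, since Observation 3.1(a) allows us to list all maximal cuts.

Certified functions are blocks. For the second type this follows from Theorem 3.5, as $\hat G[\hat d]$ is a spanning subgraph of $G[d]$. For the third type it follows from Corollary 3.6, as $\hat G[\hat d]$ is the double cover of $G[d]$.

The *terminals* of $d$ are the at most $h$ vertices with $d(v)=1$. A *state* is a pair $(d,\pi)$, where $d\in\mathcal D$ has at least one terminal and $\pi$ is a partition of its terminals. There are polynomially many states.

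If the constant $2$ is certified, the algorithm answers YES. Otherwise it marks all states $(d,\pi)$ in which $d$ is certified and $\pi$ has a single class. Then it repeatedly examines all lists of at most $c+4$ marked states $(d_i,\pi_i)$ with $d:=\sum d_i\le2$. For each list it collects the classes of all $\pi_i$, and merges classes that share a vertex.

- If $d$ is the constant $2$ and only one class results, the algorithm answers YES.
- If $d\in\mathcal D$ and every resulting class contains a terminal of $d$, it marks $(d,\pi)$, where $\pi$ is the partition induced on these terminals.

When no further state can be marked, the answer is NO. The running time is polynomial.

By induction, every marked state $(d,\pi)$ stands for a collection of blocks with sum $d$. Under touching, every component of this collection contains a terminal, and $\pi$ groups the terminals by components. For the inductive step, note that blocks from different collections in a list can only touch in common terminals. Hence by Lemma 4.1 the answer YES is always correct.

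Conversely, let $F$ be a Hamiltonian cycle. Starting from $\hat F$, we apply Lemma 4.3 until only single edges and rich pieces remain. This gives a tree of subsets of $F$, in which every inner node is partitioned by at most $c+4$ children. By Lemma 4.4 all their degree functions lie in $\mathcal D$, and those at the leaves are certified.

A proper subset of $F$ is a union of paths. So every component formed by the blocks below it contains a terminal, and by induction its state gets marked. Finally consider the lowest node whose edge set is all of $F$. If it is a leaf, the constant $2$ is certified. Otherwise the states of its children merge into one class, because $F$ is connected. In both cases the algorithm answers YES. □

**Corollary 4.6** *For all fixed $s$ and $r$, the following can be done in polynomial time.*

*(a) Deciding whether a bipartite graph with $\nu\le s$ has a Hamiltonian cycle or a Hamiltonian path.*

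*(b) Solving Good Permutation for nearly square instances whose tight graph has $\nu\le s$.*

*(c) Computing the optimal value of the symmetric bottleneck traveling salesman problem, if outside the diagonal the cost matrix is the entrywise minimum of $r$ sum matrices.*

*(d) Computing the optimal value of the maximum scatter traveling salesman problem under a norm whose unit ball is a polytope with $r$ facets.*

*Proof.* (a) The double cover of a bipartite graph consists of two copies of the graph. For paths we add a universal vertex, which increases $\nu(\hat G)$ by at most two.

(b) This follows from (a) and Observation 1.1.

(c) In a sum matrix, the cells below a threshold have nested rows, and so they contain no induced matching of size two. A union of $r$ such patterns has $\nu\le r$. After deleting the diagonal we have $\nu\le3r$ by Observation 3.1(c). We apply Theorem 4.5 for every threshold that occurs in the matrix.

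(d) If $\|x\|=\max_l\langle w_l,x\rangle$, then $-\|p_i-p_j\|=\min_l\big(\langle w_l,p_j\rangle-\langle w_l,p_i\rangle\big)$. Hence (c) applies. □

## 5 Conclusions

For nearly square instances we determined all minimal obstructions to a good permutation, and we showed that hard instances need large induced matchings in the tight graph. Behind the second result stands a polynomial time algorithm for Hamiltonian cycles in all undirected graphs without large permutation submatrices.

Theorem 3.5 also bears on the question in [14]. Suppose that the tight graph of an assignment problem has $\nu\le s$ and is sufficiently robust in terms of $s$. Then under every permutation of the rows and columns, the shortest traveling salesman tour costs exactly as much as the optimal assignment. Sum matrices form the extreme case in which the tight graph is complete.

Two questions remain. Our results on Good Permutation do not cover general supplies and demands, and we do not know the obstructions there. Furthermore, the exponent in Theorem 4.5 grows quickly with $s$, since $k$ comes from Ramsey's theorem. Is the problem fixed-parameter tractable in $s$?
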